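# A Recursive Derivative-Free Method for Unconstrained Nonlinear Equations under a Local Nonlinear Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for a system $E(x)=0$ are commonly analyzed under the Minty inequality $E(x)^\top(x-x^*)\ge0$ on $\mathbb R^n$. In this paper, we replace $x-x^*$ by an unknown Lipschitz mapping that vanishes at $x^*$ and is open at a linear rate, and we require the inequality only near one solution. For continuous $E$ satisfying this condition, we give a deterministic method that needs no problem constants and either finds a solution or generates evaluation points whose whole sequence converges to one. If $E$ is also locally Hölder continuous, a residual of at most $\varepsilon$ is reached within $O(\log^n(1/\varepsilon))$ evaluations. For every fixed $n$, this order is optimal among deterministic methods, even for Lipschitz $E$. The bounds count exact function evaluations only, and the constant in the upper bound grows rapidly with $n$.

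**AMS subject classifications:** 65H10, 65Y20, 90C56

**Key words:** Unconstrained nonlinear equations, derivative-free method, Minty condition, global convergence, evaluation complexity.

## 1 Introduction

Systems of nonlinear equations $E(x)=0$ describe equilibria and optimality conditions in many applications, and often only the values of $E$ are available. Some structure is needed to solve them efficiently. For Lipschitz Brouwer problems in a fixed dimension $n\ge2$, deterministic methods need on the order of $\varepsilon^{-(n-1)}$ evaluations to reach a residual $\varepsilon$; see Hirsch *et al.* [11] and Chen and Deng [5]. The structure used by derivative-free projection methods is the Minty inequality

$$E(x)^\top(x-x^*)\ge0,\quad\forall x\in\mathbb R^n.\tag{1.1}$$

Solodov and Svaiter [18] proved convergence of a hyperplane projection method when $E$ is continuous and every solution satisfies (1.1). Ye and He [19] and Burachik and Díaz Millán [4] designed projection methods for which one such solution suffices. Recently, Liu *et al.* [13] introduced an accelerated spectral Perry-type conjugate gradient projection (ASPCGP) method. Their main result [13, Theorem 3.2] is that its iterates converge to a solution if $E$ is Lipschitz continuous, solutions exist, and all of them satisfy (1.1). Hamiss *et al.* [10] analyzed a Perry-type method for monotone equations without Lipschitz continuity.

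Several authors have relaxed (1.1) itself. Diakonikolas *et al.* [7] introduced the weak Minty condition

$$E(x)^\top(x-x^*)\ge-\rho\|E(x)\|^2.\tag{1.2}$$

For $L$-Lipschitz $E$, Pethick *et al.* [15] covered $\rho L<1/2$, and Alacaoglu *et al.* [2] reached $\rho L<1$ with $\tilde O(\varepsilon^{-2})$ evaluations. Adly *et al.* [1] treated mappings that form a strongly monotone pair with a known auxiliary mapping.

As for high accuracy, Anagnostides *et al.* [3] solved Lipschitz Minty problems in time polynomial in $n$ and $\log(1/\varepsilon)$, and also covered a weak Minty regime. Soleymani *et al.* [17] gave a resolvent counterpart. Closest in spirit to our work are the ellipsoid methods of Zhang *et al.* [20] and Daskalakis *et al.* [6]. They search a known finite-dimensional convex family of mappings and refute each candidate at a point where that candidate is in equilibrium.

Motivated by these results, we study the condition

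$$E(x)^\top V(x)\ge0\quad\text{for all }x\text{ near }x^*,\tag{1.3}$$

where the *comparison mapping* $V$ is Lipschitz, open at a linear rate, and zero at $x^*$. It is unknown, may be nonsmooth and nonmonotone, and belongs to no prescribed finite-dimensional family. We propose a recursive zoom (RZ) method with the following features.

- If $E$ is continuous and (1.3) holds at one solution, the method either finds a solution or its evaluation points converge to one (Theorem 3.1). This hypothesis contains those of [13, Theorem 3.2]. It also contains (1.2) with $\rho L<1$, and (1.2) with arbitrary $\rho$ when $E$ is $C^1$ near $x^*$. It is strictly weaker than all of them (Remark 3.1 and Example 3.1).
- If $E$ is in addition locally Hölder continuous, the method reaches $\|E(x)\|\le\varepsilon$ within $O(\log^n(1/\varepsilon))$ evaluations (Theorem 4.1).
- For fixed $n$, every deterministic method needs $\Omega(\log^n(1/\varepsilon))$ evaluations in the worst case. This holds even if $E$ is Lipschitz and $V$ is a smooth, arbitrarily small perturbation of the identity (Theorem 4.2).

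To our knowledge, no polylogarithmic bound was previously available under (1.3). The results concern a new method, since ASPCGP can fail under this condition. They are intended for fixed dimension, and in the special case (1.1) the bound of [3] is better than ours.

Section 2 describes the method, and Section 3 proves its convergence. Section 4 contains the two complexity bounds, and Section 5 concludes.

## 2 Motivation and algorithm

We consider

$$E(x)=0,\tag{2.1}$$

where $E:\mathbb R^n\to\mathbb R^n$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $B(x,r)$ is a closed ball. An *$h$-net* of a set $S$ is a finite subset of $S$ that comes within distance $h$ of every point of $S$. By the usual volume bound, a subset of a ball of radius $R$ has an $h$-net with at most $(1+2R/h)^n$ points, one of which may be prescribed.

We first explain why a new method is needed. For $n=1$, the mapping $E(x)=-x$ satisfies (1.3) with $V=E$. At any positive point, the ASPCGP direction and projection step are positive. Hence its iterates from $x_0>0$ increase and do not approach the solution.

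Under (1.3), each value of $E$ imposes a linear inequality on $V$. We therefore keep track of the candidates for $V$ that agree with the data, and we move to a finer scale near a point where some candidate almost vanishes. The difficulty is that two candidates may vanish at different places. In that case, adding small multiples of one to the other produces a one-parameter family of candidates. More generally, a $k$-parameter family that disagrees with a candidate produces a $(k+1)$-parameter family. No nondegenerate $n$-parameter family can surround the origin at a point where $E\ne0$. This suggests a recursion of depth $n$, in which level $k$ eliminates the $k$-parameter families.

Given $a\in(0,1/2]$, define

$$H=\frac4a,\quad t=\frac a{80n},\quad\gamma=\frac t{80H},\quad\sigma=\frac{a\gamma}4,\quad a_k=\Big(2-\frac kn\Big)a\quad(0\le k\le n).\tag{2.2}$$

Fix the following ordered sets, using nets of the size stated above:

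- $D$ is an $(a/8)$-net of the unit sphere;
- $P$ is the union of $D$ and an $a$-net of $B(0,1)$ containing $0$;
- $G$ is an $(a\sigma/4)$-net of $B(0,3H)$ containing $0$.

As in direct search [12], we evaluate $E$ on stencils. A *stencil* is a pair $(x,s)$, and its points are $x+sP$. The *patch* $(y,w)$ consists of the stencils $(x,\sigma w)$ with $x\in y+wG$. The *record* $\mathcal R$ is the finite set of stored stencils, and $X$ is the set of their points.

For $0<b\le1$, a mapping $U:X\to\mathbb R^n$ is called *$b$-regular* if

$$\|U(x)-U(x')\|\le\|x-x'\|,\quad\forall x,x'\in X,\tag{2.3}$$

$$\max_{p\in P}e^\top\big(U(x+sp)-U(x)\big)\ge bs,\quad\forall(x,s)\in\mathcal R,\ \forall e\in D.\tag{2.4}$$

It is called *$b$-admissible* if, in addition,

$$E(x)^\top U(x)\ge0,\quad\forall x\in X.\tag{2.5}$$

**Algorithm 1. RZ Method.**

**Step 0.** Choose $x_0\in\mathbb R^n$ and $\varepsilon\ge0$. Set $a:=1/2$.

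**Step 1.** Form the quantities (2.2) and the sets $D,P,G$. Put $w=a^2/32$, and take a $w$-net $Y$ of $B(x_0,1/a)$ of the size stated above.

**Step 2.** For each $y\in Y$ in turn, empty the record and call $\mathrm{Zoom}(0,y,w)$.

**Step 3.** Set $a:=a/2$, and go to Step 1.

**Procedure $\mathrm{Zoom}(k,y,w)$, for $0\le k\le n-1$.**

**Step Z0.** Set $y_0=y$, $w_0=w$ and $j:=0$.

**Step Z1.** Add the patch $(y_j,w_j)$ to the record and evaluate $E$ at its points. If one of them satisfies $\|E(x)\|\le\varepsilon$, output it and stop the entire method.

**Step Z2.** If $k<n-1$, call $\mathrm{Zoom}(k+1,x,\gamma w_j)$ for each $x\in y_j+w_jG$ in turn.

**Step Z3.** Look for a point $x\in y_j+w_jG$ with $\|x-y_j\|\le Hw_j$ at which some $a_k$-admissible mapping $W$ satisfies $\|W(x)\|\le\gamma w_j$. If there is none, return.

**Step Z4.** Let $y_{j+1}$ be the first such point. Set $w_{j+1}=w_j/2$ and $j:=j+1$, and go to Step Z1.

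The variables $j,y_j,w_j$ are local to each call, whereas the record is shared. The pass with index $j$ is called *round $j$*. It is *successful* if it reaches Step Z4.

**Remark 2.1.**

(i) Once a vector $p$ is selected for each inequality in (2.4), the constraints in Step Z3 are linear and second-order cone constraints in $n|X|$ unknowns. Thus Step Z3 consists of finitely many convex feasibility problems. We assume exact arithmetic throughout.

(ii) Regularity and admissibility are preserved by restriction to an earlier record. Regularity is also preserved by adding a constant vector.

(iii) If $U$ and $U'$ are $b$-admissible and $0\le\lambda<b/2$, then $(1-\lambda)U+\lambda U'$ is $(b-2\lambda)$-admissible. Indeed, (2.3) and (2.5) are convex conditions. In (2.4), the vector $p$ that works for $U$ gives at least $(1-\lambda)bs-\lambda s\ge(b-2\lambda)s$.

The next lemma shows that a regular mapping with a small value has an approximate zero nearby. Its proof is a discrete form of the standard argument for metric regularity based on Ekeland's principle; see [8].

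**Lemma 2.1.** *Let the record contain the patch $(y,w)$, and let $U$ be $a$-regular. Suppose that $\hat x\in y+wG$ satisfies $\|\hat x-y\|\le Hw$ and $\|U(\hat x)\|\le w$. Then some $x\in y+wG$ satisfies*

$$\|U(x)\|\le\gamma w,\qquad\|x-\hat x\|\le H\|U(\hat x)\|.$$

*Proof.* Let $x$ minimize $f(x)=\|U(x)\|+\frac a4\|x-\hat x\|$ over $y+wG$. The inequality $f(x)\le f(\hat x)$ gives the second assertion, and hence $\|x-y\|\le2Hw$.

Suppose that $\|U(x)\|>\gamma w$. Put $u=U(x)/\|U(x)\|$ and $s=\sigma w$, and choose $e\in D$ with $\|e+u\|\le a/8$. By (2.3) and (2.4), there is $p\in P$ such that $d=U(x+sp)-U(x)$ satisfies $\|d\|\le s$ and $e^\top d\ge as$. Then $u^\top d\le-7as/8$, and $\sigma=a\gamma/4$ gives

$$\|U(x+sp)\|\le\|U(x)\|+u^\top d+\frac{\|d\|^2}{2\|U(x)\|}\le\|U(x)\|-\frac34as.$$

Since $x+sp\in B(y,3Hw)$, some $x'\in y+wG$ lies within $as/4$ of $x+sp$. Therefore

$$f(x')\le f(x)-\frac34as+\frac14as+\frac a4\Big(s+\frac{as}4\Big)<f(x),$$

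which contradicts the choice of $x$. □

## 3 Convergence analysis

We now prove convergence of the RZ method under the following assumptions.

**Assumption 3.1.** There exist $x^*\in\mathbb R^n$, $r>0$, $\mu\in(0,1]$ and a mapping $V:B(x^*,r)\to\mathbb R^n$ such that:

(i) $V$ is $1$-Lipschitz and $V(x^*)=0$;

(ii) $V(B(x,s))\supseteq B(V(x),\mu s)$ whenever $B(x,s)\subseteq B(x^*,r)$;

(iii) $E(x)^\top V(x)\ge0$ for all $x\in B(x^*,r)$.

**Assumption 3.2.** The mapping $E$ is continuous.

Property (ii) is openness at a linear rate, also known as metric regularity [8]. The Lipschitz constant $1$ is a normalization, because $V$ can be rescaled. The two assumptions imply $E(x^*)=0$. Otherwise (ii) would give points arbitrarily close to $x^*$ at which $V$ is a negative multiple of $E(x^*)$, contrary to (iii) and continuity.

**Remark 3.1.** Property (ii) holds if $V$ is bi-Lipschitz with lower constant $\mu$. Indeed, the image of the interior of $B(x,s)$ is open by invariance of domain, and its boundary is at distance at least $\mu s$ from $V(x)$. In particular, a $C^1$ mapping with a nonsingular Jacobian at $x^*$ satisfies (ii) for small $r$ and $\mu$. After rescaling $V$, Assumption 3.1 therefore holds in each of the following cases. Here $x^*$ is one solution, and all conditions are needed only near $x^*$.

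(a) Inequality (1.1) holds. Take $V(x)=x-x^*$. This covers the setting of [13].

(b) Inequality (1.2) holds, and $E$ is $L$-Lipschitz with $\rho L<1$. Take $V(x)=x-x^*+\rho E(x)$, which is strongly monotone.

(c) Inequality (1.2) holds with any $\rho$, and $E$ is $C^1$. Take $V(x)=x-x^*+\rho'E(x)$, where $\rho'\ge\rho$ is chosen so that $I+\rho'E'(x^*)$ is nonsingular.

(d) $E$ is bi-Lipschitz. Take $V=E$.

(e) $E^\top\nabla f\ge0$ for a $C^2$ function $f$ with a nondegenerate critical point at $x^*$. Take $V=\nabla f$.

(f) $E(x)=M(x)F(\Phi(x))$, where $F$ satisfies the Minty inequality at $\Phi(x^*)$, $\Phi$ is bi-Lipschitz, and $M$ is a Lipschitz matrix function with $M(x^*)$ nonsingular. Take $V(x)=M(x)^{-\top}(\Phi(x)-\Phi(x^*))$. On $B(x^*,r)$, it differs from the bi-Lipschitz mapping $M(x^*)^{-\top}(\Phi(x)-\Phi(x^*))$ by a mapping with Lipschitz constant $O(r)$.

**Example 3.1.** Let $E(x)=(x_1-x_2^2,\ x_2^7)^\top$, whose only zero is the origin. Assumption 3.1 holds with a multiple of $V(x)=(x_1-x_2^2,\ x_2)^\top$. On the other hand, take any nonsingular matrix $A$ and any $\rho\ge0$. At $x=(\tau^2\pm\tau^4,\tau)^\top$ we have

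$$E(x)^\top Ax+\rho\|E(x)\|^2=\pm(A_{12}\tau^5+A_{11}\tau^6)+O(\tau^8).$$

For one of the two signs, this is negative for all small $\tau>0$. Hence (1.1) and (1.2) fail near the solution, even after an invertible linear recombination of the equations.

We begin with two properties of a single call.

**Lemma 3.1.** *Consider a call $\mathrm{Zoom}(k,y,w)$. Every stencil $(x,s)$ added by this call or its subcalls, from the start of round $j$ onward, satisfies $B(x,s)\subseteq B(y_j,4Hw_j)$.*

*Proof.* We use downward induction on $k$. In round $i\ge j$, the points of $y_i+w_iG$ lie within $3Hw_i$ of $y_i$. Their stencil balls extend a further $\sigma w_i\le Hw_i$. By the induction hypothesis, those of the subcalls, if any, extend at most $4H\gamma w_i\le Hw_i$. Moreover, $\|y_i-y_j\|\le2H(w_j-w_i)$. The total distance from $y_j$ is thus at most $2Hw_j+2Hw_i\le4Hw_j$. □

**Lemma 3.2.** *If round $j$ of a call is successful, then there is $z_j\in y_j+w_jG$ such that*

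$$\|z_j-y_{j+1}\|\le Hw_j,\qquad\|E(y_{j+1})\|\le2\|E(z_j)-E(y_{j+1})\|.\tag{3.1}$$

*Proof.* Since the method has not stopped, $E(y_{j+1})\ne0$. Put $u=E(y_{j+1})/\|E(y_{j+1})\|$, and let $W$ be the mapping found in Step Z3. Apply Lemma 2.1 to $W+w_ju/2$ with $\hat x=y_{j+1}$. It gives a point $z_j$ that satisfies the first inequality and $\|W(z_j)+w_ju/2\|\le\gamma w_j$.

As $\gamma\le1/6$, we have $u^\top W(z_j)\le-w_j/3$ and $\|W(z_j)\|\le2w_j/3$. By (2.5),

$$0\le E(z_j)^\top W(z_j)\le-\frac{w_j}3\|E(y_{j+1})\|+\frac{2w_j}3\|E(z_j)-E(y_{j+1})\|,$$

which is the second inequality. □

We next make precise the families described in Section 2. Given a record and $y\in X$, a *$k$-model at $(y,w)$* is a pair of mappings $U:X\to\mathbb R^n$ and $\Delta:X\to\mathbb R^{n\times k}$ such that:

(M1) $U_\theta:=U+\Delta\theta$ is $a_k$-admissible for every $\theta\in\mathbb R^k$ with $\|\theta\|\le1$;

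(M2) $\|U(y)\|\le w$;

(M3) $\|\Delta(y)\theta\|\ge10Hw\|\theta\|$ for every $\theta\in\mathbb R^k$.

A $0$-model is simply a $2a$-admissible mapping that satisfies (M2). Since $\Delta\theta=(U_\theta-U_{-\theta})/2$, every model satisfies

$$\|\Delta(x)-\Delta(x')\|\le\|x-x'\|,\quad\forall x,x'\in X.\tag{3.2}$$

The following lemma is the main step of the analysis. It explains why the choice made in Step Z4 never has to be revised.

**Lemma 3.3.** *If a call $\mathrm{Zoom}(k,y,w)$ returns, then the record at that moment has no $k$-model at $(y,w)$.*

*Proof.* First observe that no $n$-model exists at $(x,s)$ if $x\in X$ and $E(x)\ne0$. By (M2) and (M3), the values $U_\theta(x)$ with $\|\theta\|\le1$ would cover $B(0,s)$, and one of them would violate (2.5).

We now use downward induction on $k\le n-1$. Suppose that the call returns and that $(U,\Delta)$ is a $k$-model at $(y,w)$ for the final record. We show that every round $j$ is reached, and that there is $\theta_j$ with

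$$\|\theta_j\|\le\tfrac12(1-2^{-j}),\qquad\|U_{\theta_j}(y_j)\|\le w_j.\tag{3.3}$$

This will contradict the fact that the call returns.

For $j=0$, take $\theta_0=0$. Assume (3.3) for some $j$, and restrict all mappings to the record available at Step Z3 of round $j$. Lemma 2.1, applied to $U_{\theta_j}$ with $\hat x=y_j$, shows that this round is successful. Write $\bar y=y_{j+1}$, and let $W$ be an $a_k$-admissible mapping with $\|W(\bar y)\|\le\gamma w_j$.

We have $\|\bar y-y\|\le2Hw$ and $\|\bar y-y_j\|\le Hw_j$. Hence (M3), (3.2) and (2.3) give

$$\|\Delta(\bar y)\theta\|\ge8Hw\|\theta\|\quad\forall\theta,\qquad\|U_{\theta_j}(\bar y)\|\le2Hw_j.\tag{3.4}$$

Decompose $U_{\theta_j}(\bar y)=v-\Delta(\bar y)\xi$, with $v$ orthogonal to the range of $\Delta(\bar y)$. For $k=0$, all terms involving $\Delta$ are absent. By (3.4),

$$\|v\|\le2Hw_j,\qquad\|\xi\|\le2^{-j}/4.$$

Set $\theta_{j+1}=\theta_j+\xi$ and $U'=U_{\theta_{j+1}}$. The first inequality of (3.3) then holds for $j+1$, and $U'(\bar y)=v$. It remains to prove that $\|v\|\le w_j/2$.

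Suppose instead that $\|v\|>w_j/2$, and define

$$\tilde U=(1-t)W+tU',\qquad\tilde\Delta=\Big[\frac t4\Delta,\ \ \frac t2(U'-W)\Big].$$

We verify that this pair is a $(k+1)$-model at $(x,\gamma w_j)$ for some $x\in y_j+w_jG$.

*Property (M1).* Let $\vartheta=(\zeta,\tau)\in\mathbb R^k\times\mathbb R$ with $\|\vartheta\|\le1$, and put $\lambda=t(1+\tau/2)\in[t/2,3t/2]$. Then

$$\tilde U+\tilde\Delta\vartheta=(1-\lambda)W+\lambda U_{\theta'},\qquad\theta'=\theta_{j+1}+\frac t{4\lambda}\zeta,$$

and $\|\theta'\|\le1$. By Remark 2.1(iii), this mapping is $(a_k-3t)$-admissible. Since $a_k-3t\ge a_{k+1}$, (M1) follows.

*Property (M2).* We have $\|W(\bar y)\|\le2\gamma\|v\|\le t\|v\|$. Using $tH\le1/20$, we obtain

$$\|\tilde U(\bar y)\|\le2t\|v\|\le4tHw_j\le w_j.$$

Lemma 2.1 with $\hat x=\bar y$ now gives $x\in y_j+w_jG$ such that

$$\|\tilde U(x)\|\le\gamma w_j,\qquad\|x-\bar y\|\le2tH\|v\|\le\|v\|/10.\tag{3.5}$$

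*Property (M3).* The two blocks of $\Delta^0=[\frac t4\Delta(\bar y),\ \frac t2v]$ have orthogonal ranges. By (3.4) and $\|v\|\le2Hw$, it follows that $\|\Delta^0\vartheta\|\ge\frac t2\|v\|\|\vartheta\|$ for all $\vartheta$. Moreover, (2.3), (3.2) and (3.5) yield

$$\begin{aligned}\|\tilde\Delta(x)-\Delta^0\|&\le\frac t4\|x-\bar y\|+\frac t2\big(2\|x-\bar y\|+\|W(\bar y)\|\big)\\&\le\Big(\frac18+\frac t2\Big)t\|v\|\le\frac t4\|v\|.\end{aligned}$$

Consequently,

$$\|\tilde\Delta(x)\vartheta\|\ge\frac t4\|v\|\|\vartheta\|\ge\frac t8w_j\|\vartheta\|=10H\gamma w_j\|\vartheta\|.$$

Thus a $(k+1)$-model exists at $(x,\gamma w_j)$. If $k+1=n$, this contradicts the first observation, because the method did not stop at $x$. If $k+1<n$, the call $\mathrm{Zoom}(k+1,x,\gamma w_j)$ returned in Step Z2. Restricting the model to the record at that moment contradicts the induction hypothesis on $k$.

Hence $\|v\|\le w_j/2$, and (3.3) holds for $j+1$. □

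For the main theorem and the next section, we put

$$\chi=\max\{3/\mu,\ 1/r,\ \|x_0-x^*\|\}.\tag{3.6}$$

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold, and run the RZ method with $\varepsilon=0$ from any $x_0$. Then either it stops at a solution of (2.1), or the sequence of all points at which it evaluates $E$ converges to a solution of (2.1).*

*Proof.* The proof has three parts.

**Part I.** We show that $1/a$ never exceeds $2\chi$. This part is valid for every $\varepsilon\ge0$.

Let $a$ be the first of $1/2,1/4,\ldots$ with $1/a\ge\chi$. Since $\chi\ge3$, we have $1/a\le2\chi$. The corresponding net $Y$ contains a point $y$ with $\|y-x^*\|\le w$. Suppose that the call $\mathrm{Zoom}(0,y,w)$ is reached. By Lemma 3.1 and $4Hw=a/2$, each of its stencils satisfies

$$B(x,s)\subseteq B(y,a/2)\subseteq B(x^*,a)\subseteq B(x^*,r).$$

For such a stencil and $e\in D$, Assumption 3.1(ii) gives $x'\in B(x,s)$ with $V(x')=V(x)+\mu se$. Choose $p\in P$ with $\|x+sp-x'\|\le as$. Then

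$$e^\top\big(V(x+sp)-V(x)\big)\ge(\mu-a)s\ge2as.\tag{3.7}$$

Also $\|V(y)\|\le w$. Thus the restriction of $V$ is a $0$-model at $(y,w)$ throughout the call. By Lemma 3.3, the call cannot return, so the method never moves past this value of $a$.

**Part II.** We show that the evaluation points converge if the method does not stop.

By Part I, some call never returns. Choose such a call with the largest level $k$. All of its subcalls return, so it performs infinitely many rounds, each of them successful. By Lemma 3.1, every point evaluated after the start of its round $j$ lies in $B(y_j,4Hw_j)$. Since $w_j\to0$, the evaluation points form a Cauchy sequence. Denote its limit by $\bar x$.

**Part III.** We show that $E(\bar x)=0$.

For the call chosen in Part II, the points $y_{j+1}$ and $z_j$ of Lemma 3.2 both tend to $\bar x$. Letting $j\to\infty$ in (3.1) and using the continuity of $E$, we obtain $E(\bar x)=0$. □

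## 4 Evaluation complexity

In this section, we determine the order of the number of evaluations needed to reach a residual $\varepsilon$ in fixed dimension.

### 4.1 Upper bound for the RZ method

Let $\omega$ be the modulus of continuity of $E$ on $B(x_0,2\chi+1)$, that is,

$$\omega(s)=\max\{\|E(x)-E(x')\|:\ x,x'\in B(x_0,2\chi+1),\ \|x-x'\|\le s\}.$$

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $\varepsilon>0$, and let $J\ge1$ be an integer with $2\omega(2^{-J})\le\varepsilon$. Then the RZ method outputs a point with $\|E(x)\|\le\varepsilon$ after at most*

$$(30n\chi)^{9n^2}J^n\tag{4.1}$$

*evaluations of $E$. In particular, if $\omega(s)\le Ls^\alpha$ for some $\alpha\in(0,1]$ and $\varepsilon\le L$, one may take $J=\lceil\alpha^{-1}\log_2(2L/\varepsilon)\rceil$.*

*Proof.* By Lemma 3.1 and Part I of the proof of Theorem 3.1, all evaluation points lie in $B(x_0,2\chi+1)$. Every call has $w_0\le a^2/32$, so $Hw_j\le2^{-j-4}$.

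If round $J-1$ of a call were successful, Lemma 3.2 would give $\|E(y_J)\|\le2\omega(2^{-J})\le\varepsilon$. But $y_J$ was evaluated in Step Z1, so the method would already have stopped. Hence each call has at most $J$ rounds.

For fixed $a$, let $N_k$ be the largest number of evaluations in a call of level $k$, including its subcalls, and put $N_n=0$. Then

$$N_k\le J|G|\big(|P|+N_{k+1}\big),$$

and therefore $N_0\le n|P|(J|G|)^n$. From (2.2) and the size of the nets,

$$|G|\le(10^7n/a^5)^n,\qquad|P|\le(20/a)^n,\qquad|Y|\le(65/a^3)^n.$$

Thus one value of $a$ costs at most $n(1300/a^4)^n(10^7n/a^5)^{n^2}J^n$ evaluations. The sum of these bounds is at most twice its last term. Since $1/a\le2\chi$ and $2n\le2^n$, the total is at most

$$(41600\chi^4)^n\,(3.2\cdot10^8\,n\chi^5)^{n^2}J^n,$$

which does not exceed (4.1). The method is therefore finite, and it can stop only in Step Z1. □

**Remark 4.1.** Step Z3 may involve very many convex problems. This can be avoided if $QV$ is strongly monotone with modulus $\mu$ for some orthogonal matrix $Q$. That is so in cases (a) and (b) of Remark 3.1. By the polar decomposition, it is also so, for small $r$ and $\mu$, whenever $V$ is $C^1$ with a nonsingular Jacobian at $x^*$.

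Repeat Step 2 for each of the finitely many mappings $\pi:D\to P$, and require (2.4) to hold with $p=\pi(e)$. Each point in Step Z3 is then tested by a single convex problem. Remark 2.1 and all the lemmas remain valid. Inequality (3.7) holds when $\|\pi(e)-Qe\|\le a$, because $e^\top(V(x+sQe)-V(x))\ge\mu s$. Hence Theorems 3.1 and 4.1 hold for this variant, with (4.1) multiplied by a factor that depends only on $n$ and $\chi$.

### 4.2 Lower bound for deterministic methods

Here a deterministic method may choose each evaluation point as an arbitrary function of the earlier values, and its output counts as one more evaluation. We use a resisting oracle in the sense of Nemirovsky and Yudin [14] to force $n$ nested bisections. Nested searches also appear in the upper bound of Shellman and Sikorski [16] for $\ell_\infty$-nonexpansive mappings, and in the two-dimensional lower bound of Etessami *et al.* [9] for Tarski fixed points.

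**Theorem 4.2.** *Fix integers $n,m\ge1$ and $\eta\in(0,1/2]$. There are $c,\varepsilon_0>0$, depending only on $n,m,\eta$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every deterministic method, there exist a $1$-Lipschitz mapping $E$ and a $C^\infty$ mapping $T$ from $\mathbb R^n$ to $\mathbb R^n$ such that:*

*(i) $T$ and its derivatives up to order $m$ are bounded in norm by $\eta$;*

*(ii) the fixed point $x^*$ of $T$ is the only zero of $E$, and $E(x)^\top(x-T(x))>0$ for all $x\ne x^*$;*

*(iii) $\|E(x)\|>\varepsilon$ at each of the first $\lfloor c\log^n(1/\varepsilon)\rfloor$ evaluation points.*

These instances satisfy Assumption 3.1 with the comparison mapping $(x-T(x))/(1+\eta)$, $\mu=1/3$ and $r=1$. For $x_0=0$ they have $\chi=9$, so Theorems 4.1 and 4.2 match in order.

*Proof.* Let $q$ be an integer that is sufficiently large in terms of $n,m,\eta$. Put

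$$N=q^n,\qquad\beta=3^{-2^nq},\qquad\delta_n=1,\qquad\delta_{i-1}=\beta^3\delta_i^m\quad(1\le i\le n).$$

**Part I.** We define a family of mappings $T$.

For $0\le i\le n$, a *cell of level $i$* is a set

$$\mathbb R^i\times\prod_{l>i}\big[\nu_l\delta_i,(\nu_l+1)\delta_i\big),\qquad\nu\in\mathbb Z^{n-i}.$$

The only cell of level $n$ is $\mathbb R^n$. Since $\delta_i/\delta_{i-1}$ is an integer, each cell of level $i-1$ lies in exactly one cell of level $i$, called its *parent*.

Fix a nonnegative $C^\infty$ function $\varphi$ that vanishes outside $(-1,1)$ and whose integer translates sum to $1$. For $1\le i\le n$, define

$$T_i(x)=\sum_{\nu\in\mathbb Z^{n-i}}\xi_{i,\nu}\prod_{l>i}\varphi\Big(\frac{x_l}{\delta_i}-\nu_l\Big),\qquad\xi_{i,\nu}\in[0,\beta\delta_i^m].$$

In particular, $T_n$ is a constant. On a cell of level $i$, $T_i(x)$ is a convex combination of the $2^{n-i}$ coefficients attached to the vertices of its cube.

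The derivatives of $T$ of orders $0,\ldots,m$ are bounded by $\beta$ times a constant depending only on $n$ and $m$. Hence (i) holds for large $q$, whatever the coefficients are. The mapping $V(x)=x-T(x)$ is then $2$-Lipschitz and has a unique zero $x^*$. Its component $V_i$ depends only on $x_i,\ldots,x_n$.

**Part II.** We assign a label to each of the first $N$ evaluation points $z_1,\ldots,z_N$ as it arrives.

For each coefficient we keep an interval of allowed values, initially $[0,\beta\delta_i^m]$. Let $\mathbf e_i$ be the $i$th coordinate vector. To *mark* a cell of level $i-1$, choose a point $\hat x$ in it and compute $V_i(\hat x)$ with every coefficient at the midpoint of its interval.

- If the result is nonnegative, replace the intervals at the vertices of the parent by their lower thirds, and label the cell $+\mathbf e_i$.
- Otherwise, replace them by their upper thirds, and label the cell $-\mathbf e_i$.

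If $z_j$ already lies in a marked cell, nothing is marked. Otherwise, mark the cell of level $0$ that contains it. Then, as long as the cell just marked is the $q$th marked child of a parent of level below $n$, mark that parent too. In either case, let $g_j$ be the label of a marked cell containing $z_j$.

No cell acquires more than $q$ marked children. For a cell of level below $n$, the $q$th child causes it to be marked, and nothing inside it is marked afterward. For the cell of level $n$, note that each marked child contains at least $q^{n-1}$ marked cells of level $0$, and that there are at most $q^n$ of those in total.

Consequently, each interval is shortened at most $2^nq$ times. The intervals of the coefficients $\xi_{i,\nu}$ thus always have length at least $\beta^2\delta_i^m=\delta_{i-1}/\beta$. After $N$ evaluations, fix all coefficients within their intervals.

Consider a marked cell of level $i-1$ with chosen point $\hat x$ and label $g$. An outer third of an interval is separated from the midpoint by one sixth of the length, so $g^\top V(\hat x)\ge\delta_{i-1}/(6\beta)$. If $x$ is within $\delta_0$ of this cell, then

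$$|V_i(x)-V_i(\hat x)|\le2(\sqrt n+1)\delta_{i-1}.$$

For large $q$, we conclude that

$$g_j^\top V(x)>0,\quad\forall x\in B(z_j,\delta_0),\ 1\le j\le N.\tag{4.2}$$

**Part III.** We define $E$ and the answers given to the method.

Put $\Psi_0=0$ and

$$\Psi_j(x)=\max_{l\le j}\max\Big\{0,\,1-\frac{\|x-z_l\|}{\delta_0}\Big\},\qquad\psi_j=\Psi_j-\Psi_{j-1}\ge0.$$

Let $\Pi$ be the projection onto $B(0,1)$, let $\kappa=\delta_0/(2N+3)$, and set

$$E(x)=\kappa\Big(\sum_{j=1}^N\psi_j(x)g_j+\big(1-\Psi_N(x)\big)\Pi(V(x))\Big).\tag{4.3}$$

Since $\Psi_j(z_k)=1$ for $j\ge k$, we have

$$E(z_k)=\kappa\sum_{j\le k}\psi_j(z_k)g_j.\tag{4.4}$$

The right-hand side uses only information available when $z_k$ is evaluated, and we give it as the answer. Hence $z_1,\ldots,z_N$ are exactly the points generated by the method on the mapping (4.3).

Each $\psi_j$ is $(2/\delta_0)$-Lipschitz, and the last term inside the parentheses in (4.3) is $(3/\delta_0)$-Lipschitz. Thus $E$ is $1$-Lipschitz.

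The weights in (4.3) are nonnegative and sum to $1$. If $\psi_j(x)>0$, then $x\in B(z_j,\delta_0)$, and (4.2) gives $g_j^\top V(x)>0$. It follows that $E(x)^\top V(x)>0$ whenever $V(x)\ne0$. It also follows that every $\psi_j$ vanishes at $x^*$, so $E(x^*)=0$. This proves (ii).

Finally, (4.2) shows that opposite labels cannot both have positive weight in (4.4). Hence $E(z_k)$ has $\ell_1$-norm $\kappa$, and

$$\|E(z_k)\|\ge\kappa/\sqrt n>\exp(-Cq),\qquad1\le k\le N,$$

where $C$ depends only on $n$ and $m$. For small $\varepsilon$, the choice $q=\lfloor C^{-1}\log(1/\varepsilon)\rfloor$ proves (iii) with $c=(2C)^{-n}$. □

**Remark 4.2.** A factor exponential in $n$ cannot be removed from (4.1). Consider

$$E(x)=\min\{1,\max\{0,\|x-x^*\|-1\}\}\,\mathbf e_1,\qquad\|x^*\|\le R.$$

This mapping is $1$-Lipschitz, satisfies Assumption 3.1 with $r=\mu=1$, and equals $\mathbf e_1$ outside $B(x^*,2)$. Fewer than $(R/2)^n$ balls of radius $2$ cannot cover $B(0,R)$. A deterministic method therefore needs at least $(R/2)^n$ evaluations in the worst case, for every $\varepsilon<1$.

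## 5 Conclusions

We have shown that global convergence of a derivative-free method, established in [13] for Lipschitz mappings under a global Minty inequality at every solution, can be obtained under much weaker hypotheses. Continuity suffices, together with a local inequality at one solution against an unknown Lipschitz mapping that is open at a linear rate. For Lipschitz systems in this class, with the dimension and the problem constants fixed, the deterministic evaluation complexity has the exact order $\log^n(1/\varepsilon)$. The best dependence of the constant on $n$, and the complexity of randomized methods, are not settled here.

## References

[1] S. Adly, M. G. Cojocaru, and B. K. Le, *State-dependent sweeping processes: Asymptotic behavior and algorithmic approaches*, arXiv:2311.13092, 2023.

[2] A. Alacaoglu, D. Kim, and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity*, arXiv:2402.05071, 2024.

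[3] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432, 2025.

[4] R. S. Burachik and R. Díaz Millán, *A projection algorithm for non-monotone variational inequalities*, Set-Valued Var. Anal., 28:149–166, 2020.

[5] X. Chen and X. Deng, *Matching algorithmic bounds for finding a Brouwer fixed point*, J. ACM, 55(3):13, 2008.

[6] C. Daskalakis, G. Farina, and B. H. Zhang, *Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$*, arXiv:2607.23863, 2026.

[7] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, *Efficient methods for structured nonconvex-nonconcave min-max optimization*, in: Proceedings of AISTATS, 2021.

[8] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.

[9] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, *Tarski's theorem, supermodular games, and the complexity of equilibria*, in: Proceedings of ITCS, 2020.

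[10] K. Hamiss, M. Alshahrani, and M. N. Syed, *Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity*, arXiv:2605.15570, 2026.

[11] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5:379–416, 1989.

[12] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45:385–482, 2003.

[13] P. Liu, X. Wu, H. Shao, and T. Wu, *An accelerated spectral Perry-type conjugate gradient projection method for unconstrained nonlinear equations with applications*, CSIAM Trans. Appl. Math., doi:10.4208/csiam-am.SO-2023-0039, 2025.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher, *Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems*, in: Proceedings of ICLR, 2022.

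[16] S. Shellman and K. Sikorski, *A recursive algorithm for the infinity-norm fixed point problem*, J. Complexity, 19:799–834, 2003.

[17] A. Soleymani, G. Farina, and P. Jaillet, *Resolvent ellipsoid for Minty set inclusions*, arXiv:2611.11691, 2026.

[18] M. V. Solodov and B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim., 37(3):765–776, 1999.

[19] M. Ye and Y. He, *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl., 60:141–150, 2015.

[20] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm, *Expected variational inequalities*, arXiv:2502.18605, 2025.
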